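\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\LARGE \bf
One-Way Trading and Online Knapsack Problems:\\
A Short Analysis with the Threshold as the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the one-way trading problem (OTP) and the online knapsack problem (OKP) with small weights and prices in $[L,U]$. Cao, Sun and Tsang gave conditions under which one threshold algorithm is $\alpha$-competitive for both. They showed that a unique threshold attains the ratio $1+\ln(U/L)$ and that no online algorithm does better. This paper gives a short elementary proof of all three statements. The main simplification is in the lower bound, where the adversary quotes the optimal threshold at its opponent's expected utilization. An opponent with a better ratio would make these prices grow geometrically, although they never exceed $U$. The argument covers randomized algorithms, and it needs no price grid, input distribution, summation by parts or Gronwall inequality. Each proof treats the two problems together.
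\end{abstract}

\section{INTRODUCTION}
Many online problems ask how quickly a limited resource should be spent when better offers may still come. The one-way trading problem (OTP) and the online knapsack problem (OKP) are the basic divisible and indivisible forms of this question.

In the OTP, a trader holds one dollar and sees exchange rates from a known range $[L,U]$ one at a time. Any part of the remaining money may be converted at the current rate, and the sequence may stop without warning. The competitive analysis of such trading goes back to El-Yaniv et al.~\cite{elyaniv}.

In the OKP, items with value-to-weight ratios in $[L,U]$ are offered to a knapsack of capacity one, and each must be packed whole or discarded on arrival. For infinitesimal weights, Zhou, Chakrabarty and Lukose~\cite{zhou} proved that the optimal competitive ratio is $1+\ln(U/L)$.

Cao, Sun and Tsang~\cite{cao} placed both problems under one threshold algorithm. They proved a sufficient condition on the threshold by a primal-dual argument, checked separately for each problem, and identified the best threshold by Gronwall's inequality. Their lower bound first finds the worst-case sequences by a multivariate minimization and then applies an exchange argument and Abel summation.

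Shorter proofs of parts of this result are known. The upper bound in \cite{zhou} compares the online and offline item sets through the final threshold, and \cite{sun2020} gives a primal-dual analysis for a more general fractional model. The shortest lower bounds we know that cover fractional or randomized decisions use the prefixes of a fixed staircase of prices. In \cite{zhou}, one chooses a suitable distribution on the prefixes, bounds the expected performance of every deterministic algorithm, applies Yao's principle and refines the staircase; see \cite{ball} for the analogous bound with finitely many prices. In \cite{sun2024}, one records the expected utilization at each price, passes to a continuum of prices, integrates by parts and applies Gronwall's inequality. Either way, the constant $1+\ln(U/L)$ is derived a second time, by a calculation separate from the upper bound.

We remove the staircase and the second calculation. Both bounds follow from comparing the height of the threshold with the area under it. The theorems are those of \cite{cao}, and our contribution lies in two proofs.
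\begin{itemize}
\item We prove the lower bound by using the optimal threshold as the adversary. After the instance is defined, the proof is one chain of inequalities. It applies to both problems and to randomized algorithms.
\item We prove the sufficient condition once for both problems, by cutting all prices at a single level. This is a condensed form of the argument in \cite{zhou}, with an explicit error term in place of the infinitesimal approximation.
\end{itemize}

Our adversary has a precursor in $k$-max search. Lorenz, Panagiotou and Steger~\cite{lorenz} offer a deterministic algorithm the optimal reservation prices in turn, and stop when one is refused $k$ times. A fractional or randomized algorithm need never refuse a price outright, so that stopping rule is unavailable here. We replace it by the geometric growth of the prices, a step we have not seen elsewhere. Passing to expected decisions is standard \cite{elyaniv,sun2024}, and so is the use of the height--area comparison in upper bounds \cite{zhou,sun2024}.

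\section{THE UNIFIED ALGORITHM AND THE RESULTS}
\subsection{Notations}
Fix $0<L\le U$ and put $\alpha^*=1+\ln(U/L)$. Arrival $i\in[N]$ has a \emph{price} $b_i\in[L,U]$, which is an exchange rate or a value-to-weight ratio, and a set $\mathbb S_i$ of allowed amounts. In the OKP, $\mathbb S_i=\{0,w_i\}$, where $w_i>0$ is the weight. In the OTP, $\mathbb S_i=[0,\infty)$, and we write $w_i=\infty$. The offline optimum is
\[
\OPT=\max\Big\{\sum_{i=1}^N b_ix_i:\ x_i\in\mathbb S_i,\ \sum_{i=1}^N x_i\le1\Big\}.
\]
An online algorithm fixes $x_i$ without knowing $N$ or the later arrivals. Its value is $\ALG=\sum_i b_ix_i$, and its \emph{utilization} after arrival $i$ is $y^{(i)}=x_1+\dots+x_i\le1$.

The algorithm is \emph{$\alpha$-competitive} if $\OPT\le\alpha\,\mathbb E[\ALG]$ on every fixed instance, where the expectation is over its own random choices. For the OKP, the \emph{infinitesimal assumption} means that we take the worst-case ratio over instances with all $w_i\le\epsilon$ and let $\epsilon\to0$.

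\subsection{The Unified Algorithm}
A \emph{threshold function} is a continuous non-decreasing map $\phi:[0,1]\to[L,\infty)$. We denote the area under it by
\[
\Phi(y)=\int_0^y\phi(u)\,du .
\]
Algorithm 1 is the algorithm of \cite{cao}, with the capacity check written into the maximization. Ties are resolved in favor of allocating, as they are there.

\begin{algorithm}
\caption{Threshold algorithm with function $\phi$}
\begin{algorithmic}
\STATE Set $y^{(0)}=0$.
\FOR{each arrival $i$}
\STATE 1. Let $x_i$ be the largest $x\in\mathbb S_i\cap[0,1-y^{(i-1)}]$ that maximizes
$b_ix-\big(\Phi(y^{(i-1)}+x)-\Phi(y^{(i-1)})\big)$.
\STATE 2. Set $y^{(i)}=y^{(i-1)}+x_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
We first name the sufficient condition of \cite{cao}.

\begin{dfn}
Let $\alpha\ge1$. A threshold function $\phi$ is \emph{$\alpha$-admissible} if $\phi(1)\ge U$ and, for some $\omega\in[1/\alpha,1]$, it equals $L$ on $[0,\omega]$ and is differentiable with $\phi'\le\alpha\phi$ on $(\omega,1)$.
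\end{dfn}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $\phi$ be $\alpha$-admissible. Then Algorithm 1 has $\ALG\ge\OPT/\alpha$ in the OTP, and
\[
\ALG\ge(1/\alpha-\epsilon)\,\OPT
\]
in the OKP with weights at most $\epsilon$. Under the infinitesimal assumption, it is therefore $\alpha$-competitive for both problems.
\end{theorem}

The next theorem identifies the best threshold.

\begin{theorem}[Best threshold]\label{thm:best}
The smallest $\alpha$ for which an $\alpha$-admissible function exists is $\alpha^*$. The only $\alpha^*$-admissible function is
\[
\phi^*(y)=L\max\{1,\ e^{\alpha^*y-1}\}.
\]
\end{theorem}

The last theorem rules out any improvement, whether by a non-admissible threshold or by another algorithm.

\begin{theorem}[Lower bound]\label{thm:lower}
Every deterministic or randomized online algorithm for the OTP has competitive ratio at least $\alpha^*$. For each $\epsilon>0$, the same holds for the OKP with weights at most $\epsilon$.
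\end{theorem}

We prove Theorems \ref{thm:suff} and \ref{thm:best} in Section \ref{sec:analysis}, and Theorem \ref{thm:lower} in Section \ref{sec:lower}. As in the proof in \cite{cao}, the uniqueness in Theorem \ref{thm:best} is among admissible functions. The Appendix, which the three proofs do not use, extends it to all threshold functions.

\section{COMPETITIVE ANALYSIS}\label{sec:analysis}
\subsection{Height and Area}
The algorithm needs a threshold whose area is large compared with its height, and the adversary needs the reverse. The function $\phi^*$ serves both.

\begin{lemma}\label{lem:area}
(a) If $\phi$ is $\alpha$-admissible, then $\Phi\ge\phi/\alpha$ on $[\omega,1]$.

(b) The function $\phi^*$ is $\alpha^*$-admissible, takes values in $[L,U]$, and its area satisfies $\Phi^*\le\phi^*/\alpha^*$ on $[0,1]$.
\end{lemma}

\begin{proof}
(a) The function $\alpha\Phi-\phi$ equals $(\alpha\omega-1)L\ge0$ at $\omega$, and its derivative on $(\omega,1)$ is $\alpha\phi-\phi'\ge0$.

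(b) Take $\omega=1/\alpha^*$ and note that $\phi^*(1)=U$. Up to $\omega$ we have $\alpha^*\Phi^*(y)=\alpha^*Ly\le L=\phi^*(y)$, with equality at $\omega$. Beyond $\omega$ we have $(\phi^*)'=\alpha^*\phi^*$, so the equality persists.
\end{proof}

\subsection{Analysis of OTP and OKP}
We cut each price at a level $\lambda$ that no refused offer exceeds. The algorithm collects all the value above the cut, and the area under $\phi$ bounds what it collects below.

\begin{proof}[Proof of Theorem \ref{thm:suff}]
We may assume $0<\epsilon<1/\alpha$. For the OTP, it suffices to prove $\ALG\ge(1/\alpha-\epsilon)\OPT$ for every such $\epsilon$. Put
\[
y=y^{(N)},\qquad z=\min\{1,y+\epsilon\},\qquad \lambda=\phi(z).
\]
If $x_i=w_i$ for all $i$, then $\ALG=\OPT$. Otherwise, for every $i$ with $x_i<w_i$, we claim that
\begin{equation}\label{eq:refuse}
b_i\le\lambda\quad\text{and}\quad z\ge\omega .
\end{equation}
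This is clear if $z=1$. If $z<1$, then Step 1 passed over the larger feasible amount $x_i+\delta$, where $\delta=\min\{w_i,\epsilon\}$. Hence $b_i\delta<\Phi(y^{(i)}+\delta)-\Phi(y^{(i)})\le\lambda\delta$. So $L\le b_i<\phi(z)$, which gives \eqref{eq:refuse}.

Let $S=\sum_i\max\{b_i-\lambda,0\}\,x_i$. By \eqref{eq:refuse}, every arrival priced above $\lambda$ was taken in full. A feasible solution thus earns at most $S$ above the cut and at most $\lambda$ below it:
\[
\OPT\le\lambda+S .
\]
The increment $\Phi(y^{(i)})-\Phi(y^{(i-1)})$ is at most $b_ix_i$ because $x=0$ was available in Step 1, and at most $\lambda x_i$ because $\phi$ is non-decreasing. Summing and using Lemma \ref{lem:area}(a) at $z$, we get
\begin{equation}\label{eq:below}
\begin{aligned}
\ALG-S&=\sum_i\min\{b_i,\lambda\}\,x_i\ \ge\ \Phi(y)\\
&\ge\Phi(z)-\epsilon\lambda\ \ge\ (1/\alpha-\epsilon)\lambda .
\end{aligned}
\end{equation}
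Since $0<1/\alpha-\epsilon<1$ and $S\ge0$, it follows that $\ALG\ge(1/\alpha-\epsilon)(\lambda+S)\ge(1/\alpha-\epsilon)\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
By Lemma \ref{lem:area}(b), $\phi^*$ is $\alpha^*$-admissible. If $\phi$ is $\alpha$-admissible, then $\ln\phi(y)-\alpha y$ is non-increasing on $[\omega,1]$. On this interval, therefore,
\[
\ln U-\alpha\le\ln\phi(y)-\alpha y\le\ln L-\alpha\omega\le\ln L-1 .
\]
The outer terms give $\alpha\ge\alpha^*$. If $\alpha=\alpha^*$, they coincide, so $\omega=1/\alpha^*$ and $\phi(y)=Le^{\alpha^*y-1}$ on $[\omega,1]$. Thus $\phi=\phi^*$.
\end{proof}

\subsection{Remarks on OKP}
The error term in Theorem \ref{thm:suff} is sharp for $\phi^*$. Let $\epsilon=1/n\le1/\alpha^*$ for an integer $n$, and let all prices be $L$. Offer items of total weight just above $1/\alpha^*-\epsilon$, and then $n$ items of weight $\epsilon$. Algorithm 1 packs only the first group, while $\OPT=L$.

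For infinitesimal weights, \cite{cao} identifies Step 1 with the rule of \cite{zhou}, which packs an item if it fits and $b_i\ge\phi(y^{(i-1)})$. Our proof covers this rule too. If $z<1$, a refused item did fit, so $L\le b_i<\phi(y^{(i-1)})\le\lambda$ and \eqref{eq:refuse} holds. Moreover, $\min\{b_i,\lambda\}x_i\ge\phi(y^{(i-1)})x_i$, which falls short of $\Phi(y^{(i)})-\Phi(y^{(i-1)})$ by at most $\epsilon\big(\phi(y^{(i)})-\phi(y^{(i-1)})\big)$. These errors add up to at most $\epsilon\lambda$ in \eqref{eq:below}, so $\ALG\ge(1/\alpha-2\epsilon)\OPT$.

\section{LOWER BOUNDS}\label{sec:lower}
An algorithm that demands the threshold earns at least the area under it. We now use the opposite fact: an algorithm that is only ever offered the threshold earns at most that area.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A \emph{round at price $b$} is the single rate $b$ in the OTP. In the OKP, it consists of $n$ items of weight $1/n$ and price $b$, for a fixed integer $n\ge1/\epsilon$.

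Fix a $c$-competitive algorithm, possibly randomized. Put $\bar y_0=0$. For $k=1,2,\dots$, let round $k$ have price
\[
\hat b_k=\phi^*(\bar y_{k-1})\in[L,U],
\]
and let $\bar y_k\in[\bar y_{k-1},1]$ be the expected utilization of the algorithm after rounds $1,\dots,k$. These numbers do not depend on the outcomes of its random choices, so the first $k$ rounds form a fixed instance $\mathcal A_k$.

Since the algorithm is online, its expected gain in round $j$ of $\mathcal A_k$ is $\hat b_j(\bar y_j-\bar y_{j-1})$ for all $j\le k$. The last round alone can fill the capacity, so $\OPT(\mathcal A_k)\ge\hat b_k$. Competitiveness, the monotonicity of $\phi^*$ and Lemma \ref{lem:area}(b) give, in this order,
\[
\frac{\hat b_k}{c}\le\sum_{j=1}^k\phi^*(\bar y_{j-1})(\bar y_j-\bar y_{j-1})
\le\Phi^*(\bar y_k)\le\frac{\hat b_{k+1}}{\alpha^*}.
\]
Hence $U\ge\hat b_{k+1}\ge(\alpha^*/c)^kL$ for every $k$, which forces $c\ge\alpha^*$.
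\end{proof}

\section{CONCLUSION}
The upper and lower bounds for the OTP and the OKP meet because $\phi^*=\alpha^*\Phi^*$ beyond the flat segment. Used by the algorithm, $\phi^*$ secures the area under its graph. Used by the adversary, it concedes no more than that area. Once the threshold is known, the lower bound needs no separate study of worst-case instances. It would be interesting to see whether this also shortens the lower bounds for variants with several resources or with production costs.

\section*{APPENDIX}
We show that uniqueness does not depend on admissibility.

\begin{proposition}
Let $\phi$ be any threshold function. If Algorithm 1 is $\alpha^*$-competitive for the OTP, or for the OKP under the infinitesimal assumption, then $\phi=\phi^*$.
\end{proposition}

\begin{proof}
Write $\alpha=\alpha^*$ and $f=\alpha\Phi$. We have $\phi(0)=L$, since otherwise nothing is earned when all prices equal $L$. For $b\in[L,U]$, let $g(b)=\max\{u:\phi(u)\le b\}$.

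In the OTP, let the rates climb from $L$ to $b$ in steps of at most $\eta$. Then $y^{(i)}=g(b_i)$, and $b_i\le\phi(u)+\eta$ for $u\in(y^{(i-1)},y^{(i)}]$. So $\ALG\le\Phi(g(b))+\eta$, while $\OPT=b$. Letting $\eta\to0$ gives
\begin{equation}\label{eq:nec}
b\le f(g(b))\qquad\text{for all } b\in[L,U].
\end{equation}
In the OKP, replace each rate $b_i$ by $n$ items of weight $1/n$ and price $b_i$. The utilization after these items is within $1/n$ of $g(b_i)$. As $n\to\infty$, the value of the algorithm tends to its value in the OTP, and \eqref{eq:nec} follows again.

Taking $b=L$ gives $g(L)\ge1/\alpha$, so $\phi=L$ on $[0,1/\alpha]$ and $f(1/\alpha)=L$. Taking $b=U$ gives $f(z)\ge U$ for $z=g(U)$. For $u\in[1/\alpha,z]$ we have $\phi(u)\le f(u)$. Indeed, a number $b$ with $f(u)<b<\phi(u)$ would lie in $[L,U]$ and satisfy $g(b)\le u$, contradicting \eqref{eq:nec}. Thus $f'=\alpha\phi\le\alpha f$ on $[1/\alpha,z]$, and on this interval
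\[
\ln U-\alpha\le\ln U-\alpha z\le\ln f(u)-\alpha u\le\ln L-1 .
\]
The outer terms are equal. Hence $z=1$ and $f(u)=Le^{\alpha u-1}$, so $\phi=f'/\alpha=\phi^*$ on $(1/\alpha,1]$ as well.
\end{proof}

\end{document}
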